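# THE INTEGRALITY GAP OF FUJITO'S RELAXATION OF THE COVERING 0–1 INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal–dual algorithm of Fujito (2004) for the covering 0–1 integer program (CIP), and its refinement by Takazawa, Mizuno and Kitahara (2019), rest on a linear relaxation that adds up the knapsack-cover inequalities of all unsatisfied constraints. We determine how strong this relaxation is. Its worst-case integrality gap is $\frac12\ln^2 m+O(\ln m)$ on instances with $m$ constraints, and $(1+o(1))\Delta$ on instances with at most $\Delta$ non-zero entries per column. When an additive error of $m$ times the largest cost is allowed, we find the best factor exactly, for every $m$ and for every $\Delta$. We also prove that for every fixed $\epsilon>0$ it is NP-hard to approximate the optimal value of the relaxation within $(\frac12-\epsilon)\ln^2 m$, although CIP itself can be approximated within $(1+o(1))\ln m$.

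**Key words:** *covering integer program, integrality gap, knapsack-cover inequalities, primal–dual method*

**Mathematics Subject Classification:** *90C27, 90C10, 68W25*

## 1 Introduction

In the covering 0–1 integer program (CIP), we choose a cheapest set of items that meets several demands at once:

$$\min\ \sum_{j\in N}c_jx_j\qquad\text{s.t.}\quad \sum_{j\in N}u_{ij}x_j\ge d_i\ \ (i\in M),\qquad x_j\in\{0,1\}\ \ (j\in N).\tag{1.1}$$

Here $M=\{1,\dots,m\}$ is the set of rows, $N=\{1,\dots,n\}$ is the set of items, and all data are non-negative. Let $f$ and $\Delta$ be the largest numbers of non-zero entries in a row and in a column, respectively, and let $c_{\max}=\max_jc_j$.

The ordinary linear relaxation of (1.1) has an unbounded integrality gap even for $m=1$. To describe stronger ones, for $A\subseteq N$ put

$$d_i(A)=\max\Big\{0,\ d_i-\sum_{j\in A}u_{ij}\Big\},\qquad M(A)=\{i\in M\mid d_i(A)>0\},$$

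and for $i\in M(A)$ put

$$a_{ij}(A)=\min\Big\{1,\frac{u_{ij}}{d_i(A)}\Big\},\qquad \kappa_i(A,x)=\sum_{j\in N\setminus A}a_{ij}(A)x_j .$$

The knapsack-cover inequalities of Carr et al. (2000) require $\kappa_i(A,x)\ge1$ for all $A$ and all $i\in M(A)$. Kolliopoulos and Young (2005) show that they have integrality gap $O(1+\ln\Delta)$. Chen et al. (2021) and Chekuri and Quanrud (2019) sharpen this result, the latter to an approximation ratio of $\ln\Delta+\ln\ln\Delta+O(1)$.

Fujito (2004) keeps only one inequality for each $A$, namely the sum over the unsatisfied rows:

$$\min\ \sum_{j\in N}c_jx_j\qquad\text{s.t.}\quad\sum_{i\in M(A)}\kappa_i(A,x)\ge|M(A)|\ \ (A\subseteq N),\qquad x\ge0.\tag{1.2}$$

The dual of (1.2) is

$$\max\ \sum_{A\subseteq N}|M(A)|\,y(A)\qquad\text{s.t.}\quad\sum_{A\not\ni j}y(A)\sum_{i\in M(A)}a_{ij}(A)\le c_j\ \ (j\in N),\qquad y\ge0.\tag{1.3}$$

Write $OPT$ and $LP$ for the optimal values of (1.1) and (1.2). Fujito's primal–dual algorithm PD constructs a solution of (1.3) and proves $OPT\le f\cdot LP$. The finer analysis of PD by Takazawa et al. (2019) gives

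$$OPT\le\Big(f-\frac{f-1}{m}\Big)LP+c_{\max},\tag{1.4}$$

from which they obtain an $(f-\frac{f-1}m)$-approximation algorithm for $m\ge2$ by partial enumeration.

For PD, linear growth in $f$ is unavoidable even when $m=2$. Take demands $(1,1)$, one item with column $(0,1)$ and cost $2$, and $p$ items with column $(1,1/p)$ and cost $1+1/p$. The first dual step makes the last $p$ items tight, and PD selects them all. It pays $p+1=f$, whereas $OPT\le4$.

This raises the question of whether the loss belongs to the algorithm or to the relaxation. *What is the best ratio that a solution of (1.3) can certify?* We know of no earlier bound for (1.2) in terms of $m$ alone (for $m\ge2$) or of $\Delta$ alone. Azar and Gamzu (2011) use the same weights $1/d_i(A)$ in a greedy ranking algorithm, whose guarantee depends on the size of the coefficients. Bodur et al. (2018) study how much is gained by using all aggregations of the rows of a CIP. Our question is how much is lost by using a single one.

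**Table 1: Bounds on $OPT$ relative to the value of (1.2)**

| Parameters | Earlier upper bound | This paper |
|---|---|---|
| $m$ | – | $\frac12\ln^2m+O(\ln m)$, tight |
| $f$ and $m$ | $f$ (Fujito 2004) | $\Theta\big(\ln m\cdot\ln(1+\frac{\min\{f,m\}}{\ln m})\big)$ |
| $\Delta$ | – | between $\Delta+1$ and $\Delta+O(\sqrt{\Delta\ln^3\Delta})$ |
| with an additive term | $f-\frac{f-1}m$, plus $c_{\max}$ (Takazawa et al. 2019) | $\gamma_m$ or $\Delta$, plus $mc_{\max}$; both factors optimal |

### Contribution

Put $\gamma_0=0$, and let $\gamma_k$ be the unique number larger than $\gamma_{k-1}$ such that

$$\sum_{i=0}^{k-1}\frac1{\gamma_k-\gamma_i}=k.\tag{1.5}$$

Thus $\gamma_1=1$, $\gamma_2=1+1/\sqrt2$ and $\gamma_3\approx2.27$. We prove the following.

1. The worst-case gap of (1.2) with $m$ rows is $\frac12\ln^2m+O(\ln m)$. A randomized algorithm attains this ratio in expected polynomial time and certifies it by a solution of (1.3). We also find the order of the gap for all $f,m\ge2$ (Theorems 2.3 and 5.3, Corollary 2.4).
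2. Every instance satisfies $OPT\le\min\{\gamma_m,\Delta\}LP+mc_{\max}$. Neither $\gamma_m$ nor $\Delta$ can be lowered, even if $mc_{\max}$ is replaced by $C(m)c_{\max}$ for an arbitrary function $C$ (Theorems 4.1, 5.3 and 5.4).
3. The worst-case gap with column sparsity $\Delta$ is $(1+o(1))\Delta$. This is exponentially larger than the gap of the knapsack-cover inequalities (Theorems 4.2 and 5.4).
4. Unless P = NP, the best ratio within which the number $LP$ can be approximated in polynomial time is $\frac12\ln^2m$ to first order (Theorem 6.1). The relaxation is therefore harder to approximate than the integer program.

These results concern the relaxation (1.2) of the instance as given. They do not improve the best approximation ratio for CIP itself.

### Notation and Assumption

We assume that (1.1) is feasible and that $d_i>0$ for all $i$. We write $c(B)=\sum_{j\in B}c_j$, $c\cdot x=\sum_jc_jx_j$ and $H_k=1+\frac12+\dots+\frac1k$.

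A set $A$ is a *cover* if $M(A)=\emptyset$. Given $A$, the rows of $M(A)$ are *active*. A set $B\subseteq N\setminus A$ *completes* an active row $i$ if $i\notin M(A\cup B)$, or equivalently if $\sum_{j\in B}a_{ij}(A)\ge1$. To *restrict* a vector to a set of items is to put its other coordinates to zero.

Let $\Gamma(f,m)$ be the least number such that $OPT\le\Gamma(f,m)LP$ for all instances with at most $m$ rows and at most $f$ non-zero entries per row. We allow $f=\infty$. Define $\Gamma_{\rm col}(\Delta)$ in the same way for instances with at most $\Delta$ non-zero entries per column. For $m\ge2$ put

$$\ell=\min\Big\{m,\ \max\Big\{1,\frac f{\ln m}\Big\}\Big\},\qquad \Phi(L)=\ln L\,\Big(\ln m-\frac12\ln L\Big)\quad(1\le L\le m).$$

Note that $\frac12\ln L\ln m\le\Phi(L)\le\Phi(m)=\frac12\ln^2m$.

## 2 Main Algorithm

The main algorithm rounds a solution of (1.2). We proceed in three stages.

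1. We state two lemmas that complete active rows cheaply.
2. We apply them repeatedly, paying at most $(4+\ln k)/k$ times the fractional cost per completed row while $k$ rows are active.
3. We turn the rounding into an algorithm that also produces a dual solution.

The first lemma describes a randomized procedure SAMPLE. The procedure and the proof are postponed to Section 3.

**Lemma 2.1.** *Let $A\subseteq N$, $R\subseteq M(A)$, $k=|R|\ge1$ and $z\ge0$. Let $K,T,\rho>0$ satisfy $KT\ge1$, $Tz_j\le1$ for all $j$, $\kappa_i(A,z)\le K$ for all $i\in R$, and*

$$\delta:=\sum_{i\in R}\kappa_i(A,z)-\frac kT-\rho\,\big(2+\ln(KT)\big)>0.$$

*Then, with probability at least $\delta/(3Kk)$, SAMPLE returns a set $B\subseteq N\setminus A$ that completes $r\ge1$ rows of $R$ and satisfies $c(B)\le(r/\rho)\,c\cdot z$.*

The second lemma is standard. Part (a) is vertex rounding as in Frieze and Clarke (1984). For part (b), see Carr et al. (2000) and Faenza et al. (2018).

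**Lemma 2.2.** *Let $A\subseteq N$ and $z\in[0,1]^N$.*

*(a) If $\emptyset\neq R\subseteq M(A)$ and $\kappa_i(A,z)\ge1$ for all $i\in R$, then some $B$ completes all rows of $R$ and has $c(B)\le c\cdot z+|R|\max\{c_j\mid z_j>0\}$.*

*(b) If $\kappa_i(A,z)\ge2$ for an active row $i$, then some $B$ completes $i$ and has $c(B)\le c\cdot z$.*

*Both sets can be found in polynomial time.*

*Proof.* Let $J=\{j\notin A\mid z_j>0\}$. For (a), take an optimal vertex of
$$\min\{c\cdot v\mid v\in[0,1]^J,\ \kappa_i(A,v)\ge1\ (i\in R)\}.$$
It has at most $|R|$ fractional coordinates, and we round them up. For (b), use the single constraint $\kappa_i(A,v)\ge2$. An optimal vertex has at most one fractional coordinate, and rounding it down lowers $\kappa_i$ by at most 1. □

For the rest of this section let $m\ge2$, and put

$$h_k=4+\ln\min\{k,\ell\},\qquad \alpha=\sum_{k=1}^m\frac{h_k}k .$$

The function $s\mapsto(4+\ln\min\{s,\ell\})/s$ is decreasing on $[1,m]$, and its integral there is $\Phi(\ell)+4\ln m$. Hence, for any value of $\ell$ in $[1,m]$,

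$$\Phi(\ell)+4\ln m\ \le\ \alpha\ \le\ \Phi(\ell)+4\ln m+4.\tag{2.1}$$

The monotonicity of $h_k/k$ and the left inequality in (2.1) give, respectively,

$$\alpha\ge h_m\qquad\text{and}\qquad\alpha\ge\tfrac12h_m\ln m.\tag{2.2}$$

**The main algorithm**

**Input:** An instance of CIP and a vector $x\ge0$.

**Step 0:** Set $A=A_0:=\{j\mid x_j\ge1/\alpha\}$. Let $z$ be the restriction of $x$ to $N\setminus A_0$.

**Step 1:** Let $k=|M(A)|$. If $k=0$, output the cover $A$ and stop. If $x$ violates the constraint of (1.2) for $A$, output that constraint and stop. Otherwise put $K=\max_{i\in M(A)}\kappa_i(A,z)$ and $\rho=k/h_k$.

**Step 2:** Find a set $B$ as follows.

- **(Step 2-A):** If $K\ge2\rho$, apply Lemma 2.2(b) to $z/\rho$ and a row attaining $K$.
- **(Step 2-B):** If $K<2\rho$, run SAMPLE with $R=M(A)$ and $T=h_k$ until it succeeds.

Replace $A$ by $A\cup B$ and return to Step 1.

**Theorem 2.3.** *Let $m\ge2$. In expected polynomial time, the main algorithm outputs a violated constraint of (1.2) or a cover of cost at most $\alpha\,c\cdot x$. Consequently*

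$$\Gamma(f,m)\le\Phi(\ell)+4\ln m+4\le\tfrac12\ln^2m+4\ln m+4 .$$

*Proof.* Since $A\supseteq A_0$, we have $\kappa_i(A,x)=\kappa_i(A,z)$. So in Step 2 we have $\sum_{i\in M(A)}\kappa_i(A,z)\ge k$, and in particular $K\ge1$. By (2.2), $h_kz_j\le1$ for all $j$. Thus $z/\rho\in[0,1]^N$, and Step 2-A is valid.

In Step 2-B we have $KT<2k$. If $k>\ell$, then $\ell<m$ and therefore $\ell\ge f/\ln m$. Since $K\le f/\alpha$, (2.2) gives $KT\le2f/\ln m\le2\ell$ in this case. Hence we always have $KT\le2\min\{k,\ell\}$, and

$$2+\ln(KT)\le h_k-2+\ln2\le h_k-1.3 .$$

It follows that $\delta\ge\rho(h_k-1)-\rho(h_k-1.3)=0.3\rho$ in Lemma 2.1. Each call of SAMPLE therefore succeeds with probability at least $1/(20k)$.

In both cases $B$ completes $r\ge1$ rows, and

$$c(B)\le r\,\frac{h_k}k\,c\cdot z\le\sum_{i=k-r+1}^k\frac{h_i}i\;c\cdot z .$$

There are at most $m$ iterations. As in the analysis of the greedy algorithm (Chvátal 1979), their index ranges are disjoint, so their total cost is at most $\alpha\,c\cdot z$. Finally, $c(A_0)\le\alpha\,c\cdot(x-z)$. The bound on $\Gamma$ follows from (2.1) by taking $x$ optimal for (1.2). □

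For computation with rational numbers, round each $h_k$ down to a multiple of $1/(10m)$. This preserves (2.2) and the monotonicity of $h_k$ and $h_k/k$, does not increase $\alpha$, and leaves $\delta\ge0.2\rho$.

The next corollary uses the rounding as a separation routine, an idea taken from Carr et al. (2000).

**Corollary 2.4.** *For rational data and $m\ge2$, one can find in expected polynomial time a cover $S$ and a feasible solution $y$ of (1.3) with $c(S)\le(\alpha+1)\sum_A|M(A)|\,y(A)$.*

*Proof.* Scale the costs to integers. If the items of cost zero form a cover, output it with $y=0$. Otherwise $OPT\ge1$.

For $V>0$, run the ellipsoid method (Grötschel et al. 1988) on the constraints of (1.2) together with $c\cdot x\le V$. Pass each query point with $x\ge0$ and $c\cdot x\le V$ to the main algorithm. Either we obtain a cover of cost at most $\alpha V$, or we collect polynomially many constraints of (1.2) that force $c\cdot x>V$. In the second case, solving the dual of this smaller program gives a feasible solution of (1.3) of value greater than $V$.

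Try $V_s=(1+1/\alpha)^s/(2\alpha)$ for $s=0,1,\dots$. No cover is found for $s=0$, and one must be found once $V_s\ge c(N)$. At the first success we have $c(S)\le\alpha V_s=(\alpha+1)V_{s-1}$, and the preceding run supplies $y$. □

## 3 Procedure SAMPLE and Proof of Lemma 2.1

A constraint of (1.2) controls only the average of the values $\kappa_i$, and a row tends to be completed when the sampling rate is about $1/\kappa_i$. The procedure therefore tries all rates at once.

**Procedure SAMPLE**

**Input:** $A$, $R$, $z$, $T$ and $\rho$ as in Lemma 2.1.

**Step 0:** Draw independent uniform numbers $\xi_j\in(0,1]$ for $j\in N\setminus A$.

**Step 1:** List the sets $B_t=\{j\in N\setminus A\mid\xi_j\le tz_j\}$ for $0\le t\le T$. They form a chain with at most $n+1$ members.

**Step 2:** Return a member that completes $r\ge1$ rows of $R$ and costs at most $(r/\rho)\,c\cdot z$. If there is none, report failure.

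The numbers $\xi_j$ are used only in comparisons, so their bits can be generated on demand.

Put $\eta=1/K\le T$. Let $\mu$ be the measure on $[\eta,T]$ with density $t^{-2}$ and an additional atom of mass $2/\eta$ at $\eta$. Then

$$\mu([\eta,T])\le3K,\qquad\int t\,d\mu(t)=2+\ln(KT).\tag{3.1}$$

**Lemma 3.1.** *Under the assumptions of Lemma 2.1, let $i\in R$, and let $p(t)$ be the probability that $B_t$ completes $i$. Then*
$$\kappa_i(A,z)\le\frac1T+\int p(t)\,d\mu(t).$$

*Proof.* Write $a_j=a_{ij}(A)$, $\kappa=\kappa_i(A,z)$, $Z_t=\sum_{j\in B_t}a_j$ and $G(t)=\mathbb E\min\{Z_t,1\}$. Then $\mathbb EZ_t=t\kappa$ and $p(t)=\Pr(Z_t\ge1)$.

The function $G$ is multilinear in the inclusion probabilities $tz_j$. Differentiating, as in Russo's formula (Russo 1981), gives

$$tG'(t)=\mathbb E\sum_{j\in B_t}\big(\min\{Z_t,1\}-\min\{Z_t-a_j,1\}\big).$$

The sum is always non-negative, and it equals $Z_t$ when $Z_t<1$. Hence $tG'(t)\ge G(t)-p(t)$, that is, $(G(t)/t)'\ge-p(t)/t^2$. Since $G(T)\le1$, integration yields

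$$\frac{G(\eta)}\eta\le\frac1T+\int_\eta^T\frac{p(t)}{t^2}\,dt.\tag{3.2}$$

Now reveal the membership of the items in $B_\eta$ one at a time, in a fixed order. When the partial sum first reaches 1, it exceeds 1 by at most 1. Conditionally on the items revealed so far, the others add at most $\eta\kappa\le1$ in expectation. Therefore

$$\eta\kappa-G(\eta)=\mathbb E\max\{Z_\eta-1,0\}\le2p(\eta).$$

Dividing by $\eta$ and adding (3.2) proves the lemma. □

*Proof of Lemma 2.1.* Let $r_t$ be the number of rows of $R$ completed by $B_t$, and put $Y_t=r_t-\rho\,c(B_t)/(c\cdot z)$. If $c\cdot z=0$, then $c(B_t)=0$ and we put $Y_t=r_t$.

Since $\mathbb E\,c(B_t)\le t\,c\cdot z$, Lemma 3.1 and (3.1) give $\int\mathbb EY_t\,d\mu(t)\ge\delta$. So $\mathbb EY_t\ge\delta/(3K)$ for some $t$. As $Y_t\le k$, we obtain $\Pr(Y_t>0)\ge\delta/(3Kk)$. Whenever $Y_t>0$, the set $B_t$ passes the test in Step 2. □

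## 4 Additive Error and Column Sparsity

We begin with the counterpart of (1.4).

**Theorem 4.1.** *Every instance satisfies $OPT\le\min\{\gamma_m,\Delta\}\,LP+mc_{\max}$ and $OPT\le2\Delta\,LP$.*

*Proof.* Let $x$ be optimal for (1.2), and let $\beta\in\{\gamma_m,\Delta,2\Delta\}$ be the factor to be proved. Start from $A=\{j\mid x_j\ge1/\beta\}$, and let $z$ be the restriction of $x$ to the other items. The starting set costs at most $\beta\,c\cdot(x-z)$. We enlarge $A$ until it is a cover.

First let $\beta=\gamma_m$. Suppose that $k$ rows are active, and number them so that their values $\kappa_i=\kappa_i(A,z)$ satisfy $\kappa_1\le\dots\le\kappa_k$. By (1.2) and (1.5),

$$\sum_{i=1}^k\kappa_i\ \ge\ k=\sum_{i=1}^k\frac1{\gamma_k-\gamma_{i-1}} .$$

So $\kappa_i\ge1/(\gamma_k-\gamma_{i-1})$ for some $i$. Apply Lemma 2.2(a) to the rows $i,\dots,k$ and the vector $(\gamma_k-\gamma_{i-1})z\in[0,1]^N$. Afterwards $k'\le i-1$ rows are active, and we have paid at most $(\gamma_k-\gamma_{k'})\,c\cdot z+(k-k')c_{\max}$. These bounds telescope to $\gamma_m\,c\cdot z+mc_{\max}$.

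For the other two bounds, let $z^{(i)}$ be the restriction of $z$ to $\{j\mid u_{ij}>0\}$, and put

$$w_i=c\cdot z^{(i)},\qquad\text{so that}\qquad\sum_{i\in M}w_i\le\Delta\,c\cdot z.\tag{4.1}$$

As long as $A$ is not a cover, some active row has $\kappa_i(A,z)\ge1$. If $\beta=\Delta$, Lemma 2.2(a) applied to $z^{(i)}$ completes it at cost at most $w_i+c_{\max}$. If $\beta=2\Delta$, Lemma 2.2(b) applied to $2z^{(i)}$ completes it at cost at most $2w_i$. Each row is treated at most once, so (4.1) finishes the proof. □

To remove the factor 2, we group the rows by the size of $w_i$. Rows that depend on items of cost comparable to $w_i$ are completed together by Lemma 2.1.

**Theorem 4.2.** *For $\Delta\ge2$, we have $\Gamma_{\rm col}(\Delta)\le\Delta+O\big(\sqrt{\Delta\ln^3\Delta}\big)$.*

*Proof.* Put $\epsilon=\sqrt{(\ln^3\Delta)/\Delta}$. By Theorem 4.1 we may assume that $\Delta$ is so large that $1/\Delta\le\epsilon\le1/8$. Define $x$, $A$, $z$, $z^{(i)}$ and $w_i$ as in the preceding proof with $\beta=\Delta$. Then $z_j\le\epsilon$ for all $j$.

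For an integer $s$, say that row $i$ has *class* $s$ if $2^{s-1}<w_i\le2^s$. Let $v^s$ be the restriction of $z$ to the items with $\epsilon2^{s-1}<c_j\le2^s/\epsilon$, and put $C_s=c\cdot v^s$. Each item lies in $O(\ln\Delta)$ of these ranges, so

$$\sum_sC_s=O(\ln\Delta)\,c\cdot z.\tag{4.2}$$

While $A$ is not a cover, we apply the first applicable rule below.

*Rule 1.* If an active row has $\kappa_i(A,z)\ge2$, complete it by Lemma 2.2(b) at cost at most $w_i$.

*Rule 2.* Suppose that, for an active row $i$, the items with $c_j\le\epsilon w_i$ contribute at least $1-3\epsilon$ to $\kappa_i(A,z)$. Apply Lemma 2.2(a) to the restriction of $z^{(i)}/(1-3\epsilon)$ to these items. This completes $i$ at cost at most $w_i/(1-3\epsilon)+\epsilon w_i\le(1+6\epsilon)w_i$.

Suppose that neither rule applies. By the definition of $w_i$, the items with $c_j>w_i/\epsilon$ contribute at most $\epsilon$ to $\kappa_i(A,z)$. So an active row of class $s$ satisfies
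$$\kappa_i(A,v^s)\ge\kappa_i(A,z)-1+2\epsilon,$$
and an active row with $w_i=0$ satisfies $0\ge\kappa_i(A,z)-1+2\epsilon$. By (1.2), the right-hand sides sum to at least $2\epsilon|M(A)|$. Hence there is a class $s$ whose set $R$ of active rows has size $k\ge1$ and satisfies

$$\sum_{i\in R}\kappa_i(A,v^s)\ge2\epsilon k.\tag{4.3}$$

*Rule 3.* If $k2^s\le C_s$, choose $i\in R$ with $\kappa_i(A,z)\ge2\epsilon$. Complete it by applying Lemma 2.2(b) to $z^{(i)}/\epsilon$, at cost at most $2^s/\epsilon$.

*Rule 4.* If $k2^s>C_s$, apply Lemma 2.1 to $R$ and $v^s$ with $K=2$, $T=1/\epsilon$ and $\rho=\epsilon k/(3+\ln(2/\epsilon))$. Its assumptions hold by (4.3) and because Rule 1 does not apply. We complete $r\ge1$ rows of $R$ at cost at most $(r/k)\cdot O(\epsilon^{-1}\ln\Delta)\,C_s$.

By (4.1), Rules 1 and 2 cost at most $(1+6\epsilon)\Delta\,c\cdot z$ in total.

Now fix $s$. Rule 3 is applied to class $s$ at most $C_s/2^s$ times, at total cost at most $C_s/\epsilon$. Whenever Rule 4 is applied, (4.3) gives

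$$2\epsilon k\le\Delta\sum_jv^s_j\le\frac{\Delta C_s}{\epsilon2^{s-1}},$$

so $C_s<k2^s\le\Delta^3C_s$. If two consecutive applications of Rule 4 to class $s$ have sizes $k$ and $k'$, then the first has $r/k\le(k-k')/k\le\ln(k/k')$. The ratios $r/k$ for this class therefore sum to at most $1+3\ln\Delta$.

By (4.2), Rules 3 and 4 cost $O(\epsilon^{-1}\ln^3\Delta)\,c\cdot z$ in total. Including the starting set, the cover costs at most $\big(\Delta+6\epsilon\Delta+O(\epsilon^{-1}\ln^3\Delta)\big)\,c\cdot x$. □

## 5 Tight Instances

The instances in this section have unit costs and 0–1 matrices. The first family is tight in terms of $m$ and $f$, and the second in terms of $\Delta$.

Let $0=\theta_0\le\theta_1\le\dots\le\theta_{m-1}<\theta_m$ and $L>0$. The *nested instance* has $n>d_1$ items of cost 1 and the rows

$$\sum_{j\in N}x_j\ge d_i:=\lceil L(\theta_m-\theta_{i-1})\rceil\qquad(i=1,\dots,m).$$

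Clearly $OPT=d_1\ge L\theta_m$. The first row alone proves this bound, so the gap below is due entirely to the summation in (1.2).

**Lemma 5.1.** *Suppose that*

$$\sum_{i=0}^{k-1}\frac1{\theta_k-\theta_i+1/L}\ge k\qquad(k=1,\dots,m).\tag{5.1}$$

*Then the vector with $x_j=L/(n-d_1)$ for all $j$ is feasible for (1.2), and $LP\le L/(1-d_1/n)$.*

*Proof.* Let $A$ be a set that is not a cover. Then $M(A)=\{1,\dots,k\}$ for some $k\ge1$, and $L(\theta_m-\theta_k)\le|A|<d_1$. For $i\le k$, the number $d_i(A)=d_i-|A|$ is a positive integer smaller than $L(\theta_k-\theta_{i-1})+1$. Since $\sum_{j\notin A}x_j\ge L$, we get $\kappa_i(A,x)\ge1/(\theta_k-\theta_{i-1}+1/L)$. Now sum over $i$. □

**Lemma 5.2.** *For integers $m,L\ge31$, put $g_k=\max\{0,\lfloor H_{\min\{k,L\}}\rfloor-3\}$ and $\theta_k=\sum_{i=1}^kg_i/i$. Then $\theta_m>\theta_{m-1}$, condition (5.1) holds, and*

$$\Phi(\min\{L,m\})-4\ln m-8\ \le\ \theta_m\ \le\ (1+\ln m)\ln L .$$

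*Proof.* Since $H_{31}>4$, we have $g_m\ge1$. If $g_k=0$, then $\theta_k=0$ and the sum in (5.1) equals $kL\ge k$.

Suppose that $g_k\ge1$. Then $g_k\le\ln\min\{k,L\}-2$. The sequence $(g_i)$ is non-decreasing, so $\theta_k-\theta_{k-s}\le sg_k/(k+1-s)$ for $1\le s\le k$. With $q=k/L$, the sum in (5.1) is at least

$$\frac1{g_k}\sum_{s=1}^k\frac{k+1-s}{s+q}=\frac1{g_k}\Big((k+1+q)\sum_{s=1}^k\frac1{s+q}-k\Big)\ge\frac k{g_k}\Big(\ln\frac k{1+q}-1\Big).$$

This is at least $k$, because $k/(1+q)\ge\frac12\min\{k,L\}$.

The upper bound on $\theta_m$ follows from $g_k\le\ln L$. For the lower bound, use $g_k\ge(4+\ln\min\{k,L\})-8$, the inequality $H_m\le1+\ln m$, and (2.1) with $\min\{L,m\}$ in place of $\ell$. □

**Theorem 5.3.**

*(a) For all $m\ge1$, $0\le\beta<\gamma_m$ and $C\ge0$, some instance with $m$ rows has $OPT>\beta\,LP+Cc_{\max}$.*

*(b) For $m\ge2$,*
$$\tfrac12\ln^2m-4\ln m-8\ \le\ \gamma_m\ \le\ \Gamma(\infty,m)\ \le\ \tfrac12\ln^2m+4\ln m+4 .$$

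*(c) As $\ell\to\infty$, we have $\Gamma(f,m)=(1+o(1))\,\Phi(\ell)$, uniformly in $f$ and $m$.*

*(d) For all $f,m\ge2$, we have $\Gamma(f,m)=\Theta\big(\ln m\cdot\ln(1+\min\{f,m\}/\ln m)\big)$.*

*Proof.* (a) Choose $\epsilon>0$ with $(1-\epsilon)\gamma_m>(1+\epsilon)\beta$, and put $\theta_i=(1-\epsilon)\gamma_i$. By (1.5), condition (5.1) holds once $1/L\le\epsilon\min_{1\le k\le m}(\gamma_k-\gamma_{k-1})$. For $n$ large, $LP\le(1+\epsilon)L$, while $OPT\ge(1-\epsilon)\gamma_mL$ and $c_{\max}=1$. Let $L\to\infty$.

(b) The second inequality follows from (a), and the third from Theorem 2.3. The first is trivial for $m<31$. For $m\ge31$, use Lemma 5.2 with $L\ge m$, in which case $\theta_m$ does not depend on $L$. Letting $n\to\infty$ in Lemma 5.1 and applying Theorem 4.1 gives $L\theta_m\le\gamma_mL+m$. Letting $L\to\infty$ gives $\gamma_m\ge\theta_m$.

(c) Put $\lambda=\ln\ell$. The upper bound follows from Theorem 2.3 and $\Phi(\ell)\ge\frac12\lambda\ln m$. For the lower bound we may assume that $f$ is finite, by (b). Use Lemma 5.2 with $L=\lfloor\ell/\lambda^2\rfloor$, and take $n=f$. Since $1<\ell\le f/\ln m$,
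$$d_1\le\frac\ell\lambda(1+\ln m)+1=O(f/\lambda).$$
Also $\ln L=(1-o(1))\lambda$, so $\theta_m\ge(1-o(1))\Phi(\ell)$. Lemma 5.1 now gives $OPT/LP\ge\theta_m(1-d_1/n)\ge(1-o(1))\Phi(\ell)$.

(d) Let $\ell_0$ be a large constant. If $\ell\ge\ell_0$, then (c) gives $\Gamma(f,m)=\Theta(\ln m\ln\ell)$, and $\ln\ell=\Theta(\ln(1+\min\{f,m\}/\ln m))$. If $m<\ell_0$, both sides are $\Theta(1)$.

In the remaining case, $m\ge\ell_0$ and $f<\ell_0\ln m$, and the claim is that $\Gamma(f,m)=\Theta(f)$. The upper bound is Fujito's. For the lower bound, let $q=\min\{f,\lfloor\log_4m\rfloor\}=\Omega(f)$. Take $2q$ items of cost 1 and the row $\sum_{j\in Q}x_j\ge1$ for every $q$-subset $Q$. There are at most $4^q\le m$ rows, and $OPT=q+1$. The vector $x_j=1/q$ has $\kappa_i(A,x)=1$ for every active row, so $LP\le2$. □

**Theorem 5.4.** *Let $\Delta\ge1$. Then $\Gamma_{\rm col}(\Delta)\ge\Delta+1$. Moreover, for every $0\le\beta<\Delta$ and every function $C$, some instance with column sparsity $\Delta$ has $OPT>\beta\,LP+C(m)\,c_{\max}$.*

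*Proof.* Let $p\ge2$, $q\ge1$ and $n_0>\Delta q+1$ be integers, and put $b=p^2\Delta$. Take a complete $b$-ary tree with its leaves at level 1 and its root at level $\Delta$. Each leaf has $n_0$ items of its own, each of cost 1.

Each node is a row, with coefficient 1 on the items below it and 0 elsewhere. The demand is $q+1/p$ at a leaf and $(tq+1)b^{t-1}$ at level $t\ge2$. Every column has $\Delta$ non-zero entries. A set that satisfies a node of level $t\ge1$ contains at least $(tq+1)b^{t-1}$ items below that node. In particular, $OPT\ge(\Delta q+1)b^{\Delta-1}$.

Put $\tau=q(p+1)/(p-1)$ and $x_j=\tau/(n_0-\Delta q-1)$. To check that $x$ is feasible, fix $A$. An active node of level $t$ has fewer than $(\Delta q+1)b^{t-1}$ of its items in $A$. Its other items therefore have total $x$-value at least $\tau b^{t-1}$.

Call an active node *good* if fewer than $p$ of its children are active. Distinct nodes have disjoint sets of children, so at least $(1-1/p)|M(A)|$ active nodes are good. A good node $i$ of level $t\ge2$ satisfies

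$$d_i(A)\le(tq+1)b^{t-1}-(b-p)\big((t-1)q+1\big)b^{t-2}\le qb^{t-1}+p\Delta q\,b^{t-2}=\Big(1+\frac1p\Big)qb^{t-1}.$$

The final bound also holds for leaves, and it is at least 1. Hence every good node has
$$\kappa_i(A,x)\ge\frac\tau{(1+1/p)q}=\frac1{1-1/p},$$
and the constraint for $A$ holds.

As $n_0\to\infty$, the cost of $x$ tends to $qb^{\Delta-1}(p+1)/(p-1)$. Taking $q=1$ and $p\to\infty$ proves the first claim. For the second, fix $p$ with $\beta(p+1)/(p-1)<\Delta$. This fixes $m$, and we let $q\to\infty$. □

Theorems 4.2 and 5.4 together give $\Gamma_{\rm col}(\Delta)=(1+o(1))\Delta$. We do not know whether $\Gamma_{\rm col}(\Delta)=\Delta+1$ for $\Delta\ge2$.

## 6 Hardness of the Relaxation

To *approximate $LP$ within $\beta$* means to compute a number between $LP$ and $\beta\,LP$. We use two published results.

- For every fixed integer $g\ge2$, the following problem is NP-hard (Raz and Safra 1997). Given a family of sets with union $E$ and an integer $s\ge1$, distinguish the case that at most $s$ sets cover $E$ from the case that every cover of $E$ has more than $gs$ sets.
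- For every fixed $\epsilon\in(0,1)$, one can find in deterministic polynomial time a vector $x\ge0$ with $c\cdot x\le OPT$ and $\kappa_i(A,x)\ge1-\epsilon$ for all $A$ and all $i\in M(A)$ (Chekuri and Quanrud 2019, Theorem 1.3).

**Theorem 6.1.** *Fix $\epsilon\in(0,\frac12)$, and consider instances with rational data and $m$ larger than a sufficiently large constant. Then $LP$ can be approximated within $(\frac12+\epsilon)\ln^2m$ in polynomial time, and approximating it within $(\frac12-\epsilon)\ln^2m$ is NP-hard.*

*Proof.* Let $x$ be given by the second result, with $\epsilon/2$ in place of $\epsilon$. Then $x/(1-\epsilon/2)$ is feasible for (1.2) and costs at most $OPT/(1-\epsilon/2)$. By Theorem 2.3, its cost is the required approximation.

For the hardness, fix a large $g$ and take an instance of the set cover problem above. We may assume that $p=|E|$ is large. Put $m_0=L=p^g$. Build the nested instance of Lemma 5.2 with $m_0$ rows and $n=gd_1$ items, which we call *unit items*. Modify it as follows.

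- Keep row 1. Replace each row $i\ge2$ by identical copies $(e,i)$, one for each $e\in E$.
- For each set $F$ of the family, add a *set item*. Its coefficient in row $(e,i)$ is $d_i$ if $e\in F$ and 0 otherwise. Its coefficient in row 1 and its cost are both $d_1/(gs)$.

The construction takes polynomial time. The new instance has $m_0\le m\le m_0^{1+1/g}$ rows, and $c_j=u_{1j}$ for all items.

Suppose first that at most $s$ sets cover $E$, and let $A$ consist of their set items. Then $M(A)=\{1\}$ and $d_1(A)\ge(1-1/g)d_1$. The constraint for $A$ implies $c\cdot x\ge d_1(A)$, so

$$LP\ge(1-1/g)\,L\theta_{m_0}.\tag{6.1}$$

Suppose next that every cover of $E$ has more than $gs$ sets. Let $x$ be the vector of Lemma 5.1 on the unit items, and zero on the set items. We claim that $x$ is feasible.

Fix $A$. Let $1,\dots,k$ be the rows of the original nested instance that the unit items of $A$ leave active. If $k=0$, then $A$ is a cover. Otherwise let $\kappa_1\le\dots\le\kappa_k$ be the values of these rows in the original instance, and put $\sigma=\sum_{i=2}^k(\kappa_i-1)$. Lemma 5.1 gives $\sigma+\kappa_1-1\ge0$. Since $\kappa_1$ is the smallest value, we also have $\sigma\ge0$.

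Let $\nu$ be the number of elements of $E$ that are not covered by the set items in $A$. The active rows of the form $(e,i)$ contribute exactly $\nu\sigma\ge0$ to $\sum_{i\in M(A)}(\kappa_i(A,x)-1)$. If row 1 is inactive, the constraint for $A$ therefore holds.

If row 1 is active, then $A$ has fewer than $gs$ set items, so $\nu\ge1$. The set items only reduce the residual demand of row 1, so this row contributes at least $\kappa_1-1$. The total is at least $\sigma+\kappa_1-1\ge0$. This proves the claim, and hence

$$LP\le L/(1-1/g).\tag{6.2}$$

By Lemma 5.2, the ratio between the bounds (6.1) and (6.2) is at least

$$\Big(1-\frac1g\Big)^2\Big(\frac12\ln^2m_0-4\ln m_0-8\Big)\ \ge\ \Big(\frac{g-1}{g+1}\Big)^2\Big(\frac12-o(1)\Big)\ln^2m .$$

For large $g$ and $p$, this exceeds $(\frac12-\epsilon)\ln^2m$. □

## References

[1] Y. Azar and I. Gamzu, Ranking with submodular valuations, in: *Proceedings of the 22nd Annual ACM-SIAM Symposium on Discrete Algorithms*, 2011, pp. 1070–1079.

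[2] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro and S. Pokutta, Aggregation-based cutting-planes for packing and covering integer programs, *Math. Program.* 171 (2018) 331–359.

[3] R.D. Carr, L. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2000, pp. 106–115.

[4] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, in: *Proceedings of the 30th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2019; arXiv:1807.11538.

[5] A. Chen, D.G. Harris and A. Srinivasan, Partial resampling to approximate covering integer programs, *Random Structures Algorithms* 58 (2021) 68–93.

[6] V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* 4 (1979) 233–235.

[7] Y. Faenza, I. Malinović, M. Mastrolilli and O. Svensson, On bounded pitch inequalities for the min-knapsack polytope, arXiv:1801.08850, 2018.

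[8] A.M. Frieze and M.R.B. Clarke, Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses, *European J. Oper. Res.* 15 (1984) 100–109.

[9] T. Fujito, On combinatorial approximation of covering 0–1 integer programs and partial set cover, *J. Comb. Optim.* 8 (2004) 439–452.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[11] S.G. Kolliopoulos and N.E. Young, Approximation algorithms for covering/packing integer programs, *J. Comput. System Sci.* 71 (2005) 495–505.

[12] R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, in: *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, 1997, pp. 475–484.

[13] L. Russo, On the critical percolation probabilities, *Z. Wahrsch. Verw. Gebiete* 56 (1981) 229–237.

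[14] Y. Takazawa, S. Mizuno and T. Kitahara, An improved approximation algorithm for the covering 0–1 integer program, *Pac. J. Optim.* 15 (2019) 195–206.
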